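\documentclass[]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{myRemark}{Remark}
\newtheorem{myDef}{Definition}
\newtheorem{myLemma}{Lemma}
\newtheorem{myTheorem}{Theorem}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\title{A Short Proof that Optimal Coding Rates Grow Linearly in Multi-Processor Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how bits should be divided among the iterations of multi-processor approximate message passing, a distributed algorithm for Bayesian linear inverse problems. Assuming lossy state evolution, Zhu, Baron, and Beirami showed that the optimal distortion eventually shrinks by a factor $\theta$ per iteration, where $\theta$ is the slope of state evolution at its fixed point. The optimal coding rate therefore grows by $\frac12\log_2(1/\theta)$ bits per iteration. We prove this theorem by one averaging step, which needs only the mean value theorem and the identity $(1-\alpha)(1+\alpha)=1-\alpha^2$. We also give short proofs of two facts that the earlier argument takes as given: the high-rate formula for the messages, and the convergence of optimal trajectories. All limits are uniform in the target accuracy.
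\end{abstract}

\section{Introduction}
\subsection{Motivation}
In a linear inverse problem, a signal ${\bf x}\in\mathbb{R}^N$ must be estimated from
\begin{equation}\label{eq:system}
{\bf y}={\bf A}{\bf x}+{\bf z},
\end{equation}
where the matrix ${\bf A}\in\mathbb{R}^{M\times N}$ is known and ${\bf z}$ is noise. Approximate message passing (AMP)~\cite{DMM} reduces this task to a sequence of scalar denoising problems. In large systems, their noise variances obey a recursion called state evolution (SE)~\cite{BM}.

In multi-processor AMP (MP-AMP), the rows of ${\bf A}$ are divided among $P$ processor nodes, which send quantized messages to a fusion center in every iteration~\cite{Han}. Coarse quantization saves bits, but its error is carried into later iterations. The coding rates of all iterations must therefore be chosen together. Related allocation problems were studied by Cui and Lau~\cite{CuiLau}, who minimize an error bound for quantized contractions, and by Pilgrim et al.~\cite{Pilgrim}, who apply geometric programming to consensus averaging.

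For MP-AMP, linear growth of the optimal rates was proposed and observed numerically in~\cite{ISIT}. Zhu, Baron, and Beirami~\cite[Theorem~1]{ZBB} established it and identified the slope; the theorem also appears in~\cite{Overview,Thesis}. Their proof, the only one we know, solves an optimization problem over two consecutive iterations through a chain of Taylor expansions.

\subsection{Contribution and organization}
Our main contribution (Section~\ref{sec:linear}) is a proof of this theorem in which no optimization problem is solved. We compare an optimal sequence with a single competitor, obtained by averaging two consecutive weighted distortions. The idea of changing only two iterations comes from~\cite{ZBB}. Equalizing distortions is the classical rule of high-rate bit allocation~\cite{HS}, and its derivation from the inequality of arithmetic and geometric means can be found in Gersho and Gray~\cite{GG}. Our observation is that the gap in this inequality dominates every error term in the problem.

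Our second contribution (Section~\ref{sec:late}) is to prove the two premises of the argument in~\cite{ZBB}, so that no result of that paper is used. The tools here are standard. The high-rate formula follows from the Shannon lower bound and an additive test channel, as in~\cite{LZ,Koch}. Convergence follows from a splicing argument of the kind used in turnpike theory~\cite{McKenzie}.

Section~\ref{sec:background} describes the model, Section~\ref{sec:growth} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Background}\label{sec:background}
The model in this section is that of~\cite{ZBB}.

\subsection{State evolution for centralized AMP}
The entries of ${\bf A}$ and ${\bf z}$ are independent, with distributions $\mathcal{N}(0,\frac1M)$ and $\mathcal{N}(0,\sigma_Z^2)$, where $\sigma_Z^2>0$. The entries of ${\bf x}$ are independent copies of a random variable $X$ with $\mathbb{E}[X^2]<\infty$. Put $\kappa=\frac MN$.

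Let $\MSE(\sigma^2)$ be the mean squared error of the conditional expectation of $X$ given $X+\mathcal{N}(0,\sigma^2)$. This function is bounded by $\mathbb{E}[X^2]$, non-decreasing, and continuously differentiable on $(0,\infty)$~\cite{GWSV}. Hence, the SE sequence
\begin{equation}\label{eq:SE}
\sigma_1^2=\sigma_Z^2+\frac{\mathbb{E}[X^2]}{\kappa},\qquad
\sigma_{t+1}^2=\sigma_Z^2+\frac{\MSE(\sigma_t^2)}{\kappa}
\end{equation}
decreases to a fixed point $\sigma_\infty^2>0$. As in~\cite{ZBB}, the {\em excess mean squared error} (EMSE) is measured from $\MSE(\sigma_\infty^2)$, and the slope
\begin{equation}\label{eq:theta}
\theta=\frac1\kappa\MSE'(\sigma_\infty^2)
\end{equation}
is taken to lie in $(0,1)$. We will use only $\theta>0$.

\subsection{State evolution for lossy MP-AMP}
At iteration $t$, every node quantizes its message with mean squared distortion $D_t>0$, and the fusion center denoises the sum of the $P$ quantized messages. {\em Lossy SE}~\cite{Han,ZBB} is the hypothesis that, starting from the same $\sigma_1^2$,
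\begin{equation}\label{eq:lossy}
\sigma_{t+1}^2=\sigma_Z^2+\frac1\kappa\MSE(\sigma_t^2+PD_t).
\end{equation}
Define the {\em state} $s_t=\sigma_t^2-\sigma_\infty^2$ and, for $v\geq0$, the function
\[
g(v)=\frac1\kappa\left[\MSE(\sigma_\infty^2+v)-\MSE(\sigma_\infty^2)\right].
\]
Then~\eqref{eq:lossy} becomes
\begin{equation}\label{eq:rec}
v_t=s_t+PD_t,\qquad s_{t+1}=g(v_t),
\end{equation}
and the EMSE at iteration $t$ is $\epsilon_t=\kappa g(v_t)$. The function $g$ is non-decreasing, with $g(0)=0$ and $g'(0)=\theta$. In particular, $g(v)>0$ for $v>0$, and all states are positive.

In state $s$, the entries of a node's message are modeled as independent copies of
\begin{equation}\label{eq:source}
U_s=\frac XP+\mathcal{N}\Big(0,\frac{\sigma_\infty^2+s}{P}\Big),
\end{equation}
where the two terms are independent~\cite[Appendix~A]{ZBB}. The quantizers operate at the rate-distortion function~\cite{CT},
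\[
R(s,D)=\inf\big\{I(U_s;\widehat U):\ \mathbb{E}[(U_s-\widehat U)^2]\leq D\big\},
\]
so the coding rate at iteration $t$ is $R_t=R(s_t,D_t)$. Mutual information $I$ and differential entropy $h$ are measured in bits.

\subsection{Optimal coding rates}
We specify a coding rate sequence $(R_1,\dots,R_T)$ through its distortions $(D_1,\dots,D_T)$.

\begin{myDef}[Cost and optimality]\label{def:opt}
Fix the cost $b>0$ of computing one iteration. The cost of a sequence is
\begin{equation}\label{eq:cost}
bT+\sum_{t=1}^T R_t .
\end{equation}
Given a target $\Delta>0$, the sequence is {\em feasible} if $\epsilon_T\leq\Delta$. It is {\em optimal} if it has the least cost among feasible sequences of all lengths.\footnote{In~\cite{ZBB}, $T$ is identified with the number of nonzero rates. Our proofs are unaffected if all rates are required to be positive: every distortion that we introduce can be taken small, and then has positive rate by Lemma~\ref{lem:rate}.}
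\end{myDef}

An asterisk marks the quantities of an optimal sequence. Each such sequence is finite. Its length tends to infinity as $\Delta\to0$, because $\epsilon_T$ is at least the EMSE of $T$ unquantized iterations, which is positive. We read limits in $t$ in the following uniform sense.

\begin{myDef}[Large $t$ limit]\label{def:limit}
We write $\lim_{t\to\infty}a_t^*=a$ if, for every $\delta>0$, there is a $t_0$ such that $|a_t^*-a|<\delta$ for every target $\Delta$, every optimal sequence, and every $t\geq t_0$ at which $a_t^*$ is defined.
\end{myDef}

\section{Growth of Optimal Coding Rate Sequences}\label{sec:growth}
\subsection{Intuition}\label{sec:intuition}
By~\eqref{eq:rec}, the past affects the future only through $v$. Thus, if we alter the earlier iterations and adjust $D_{t+1}$ so as to {\em restore} $v_{t+1}$, then the final EMSE and all rates after iteration $t+1$ stay the same.

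Suppose for a moment that $g(v)=\theta v$ and $R_t=\frac12\log_2(C_1/D_t)$ hold exactly, for a constant $C_1$. Then
\[
v_{t+1}=\theta s_t+P(\theta D_t+D_{t+1}).
\]
The future depends on the {\em sum} of $\theta D_t$ and $D_{t+1}$, whereas the cost is a decreasing function of their {\em product}. If these two numbers are $m(1-\alpha)$ and $m(1+\alpha)$, then replacing both by their mean $m$ saves $-\frac12\log_2(1-\alpha^2)$ bits.

This saving does not depend on $m$, so it does not fade as the distortions shrink. The errors in our two idealizations do fade. Therefore, an optimal sequence must have $\alpha\to0$.

\subsection{Behavior of late iterations}\label{sec:late}
The first lemma gives the coding rate near the fixed point. The second says that optimal sequences approach that point. Their proofs are in Appendices~\ref{app:rate} and~\ref{app:conv}.

\begin{myLemma}[High-rate formula]\label{lem:rate}
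There is a constant $C_1>0$ such that, for all $s\geq0$ and $D>0$,
\[
0\leq R(s,D)-\frac12\log_2\frac{C_1}{D}\leq\frac12\log_2\Big(1+\frac{s+PD}{\sigma_\infty^2}\Big).
\]
In particular,
\begin{equation}\label{eq:HR}
R(s,D)=\frac12\log_2\frac{C_1}{D}+o(1)\quad\text{as } s+PD\to0 .
\end{equation}
\end{myLemma}

\begin{myLemma}[Convergence]\label{lem:conv}
Under lossy SE~\eqref{eq:lossy}, $\lim_{t\to\infty}v_t^*=0$.
\end{myLemma}

\subsection{Asymptotic linearity of the optimal rates}\label{sec:linear}
We can now state the main result, which is Theorem~1 of~\cite{ZBB}.

\begin{myTheorem}[Linear growth of the coding rates]\label{th:main}
Under lossy SE~\eqref{eq:lossy},
\begin{equation}\label{eq:main1}
\lim_{t\to\infty}\frac{D_{t+1}^*}{D_t^*}=\theta
\end{equation}
and
\begin{equation}\label{eq:main2}
\lim_{t\to\infty}\left(R_{t+1}^*-R_t^*\right)=\frac12\log_2\frac1\theta .
\end{equation}
\end{myTheorem}

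The proof is in Appendix~\ref{app:main}.

\begin{myRemark}
The quantizer enters the proof only through~\eqref{eq:HR}, and the value of $C_1$ plays no role. Hence, the theorem holds for any quantizer whose rate is finite and exceeds $R(s,D)$ by a constant plus $o(1)$. This is how entropy coded scalar quantization is treated in~\cite[Section~IV-D]{ZBB}. Similarly, $b>0$ is used only for Lemma~\ref{lem:conv}. If convergence is assumed, as it is in~\cite{ZBB}, then the proof also covers $b=0$ and a prescribed number of iterations.
\end{myRemark}

\begin{myRemark}
In~\cite[Eq.~(24)]{ZBB}, the error in the high-rate formula is written as a factor $1+o(1)$. That weaker form would not by itself imply~\eqref{eq:main2}: it survives rounding the rate function up to an integer, which makes every difference $R_{t+1}-R_t$ an integer. Lemma~\ref{lem:rate} shows that the additive form~\eqref{eq:HR} holds in the model of~\cite{ZBB}, so it is not an extra assumption.
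\end{myRemark}

The companion result on the EMSE~\cite[Theorem~2]{ZBB} follows quickly from Theorem~\ref{th:main}.

\begin{myTheorem}[Decay of the EMSE]\label{th:emse}
Under lossy SE~\eqref{eq:lossy},
\[
\lim_{t\to\infty}\frac{D_t^*}{\epsilon_t^*}=0
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac{\epsilon_{t+1}^*}{\epsilon_t^*}=\theta .
\]
\end{myTheorem}

The proof is in Appendix~\ref{app:emse}.

\subsection{Comparison to the earlier proof of Theorem~\ref{th:main}}
The proof in~\cite[Appendix~E]{ZBB} locates the best intermediate state between two fixed ones. It inverts $g$ and expands the inverse to second order, which turns $D_tD_{t+1}$ into a cubic. It then finds the critical point of the cubic by the quadratic formula, expands the resulting square root, and substitutes back. This is done for two extreme values of the Taylor coefficient, and the true solution is argued to lie between the two outcomes.

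Appendix~\ref{app:main} replaces all of these steps by one comparison. It does not locate an optimum, and it uses neither $g^{-1}$ nor $g''$. Nor does it differentiate the cost, which~\eqref{eq:HR} would not justify, since an $o(1)$ term need not have a small derivative. Appendices~\ref{app:rate} and~\ref{app:conv} have no counterparts in the earlier proof; they establish what is taken as given in~\cite[Section~IV-C]{ZBB}.

\section{Conclusion}\label{sec:conclusion}
The optimal coding rates of MP-AMP grow linearly because any persistent imbalance between $\theta D_t$ and $D_{t+1}$ could be averaged away, saving bits without changing the final error. The argument uses little about AMP beyond a convergent scalar recursion with positive slope at its fixed point. As in~\cite{ZBB}, lossy SE is a hypothesis of the theorem, and we have not addressed its validity.

\appendix

\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}
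\begin{IEEEproof}
Let $v=s+PD$, and let $G\sim\mathcal{N}(0,D)$ be independent of $U_s$. The Gaussian distribution maximizes entropy for a given second moment, and adding independent noise cannot decrease entropy. Hence, every $\widehat U$ with distortion at most $D$ satisfies
\[
I(U_s;\widehat U)\geq h(U_s)-h(U_s-\widehat U)\geq h(U_0)-h(G).
\]
The choice $\widehat U=U_s+G$ has distortion $D$ and is distributed as $U_v$. Therefore,
\[
h(U_0)-h(G)\leq R(s,D)\leq h(U_v)-h(G).
\]
The left side is $\frac12\log_2(C_1/D)$ with $C_1=2^{2h(U_0)}/(2\pi e)$. Here $h(U_0)$ is finite, because $U_0$ has finite variance and a Gaussian component. Finally, write $U_v=U_0+W$ with $W\sim\mathcal{N}(0,v/P)$ independent of $(X,U_0)$. The two bounds differ by
\[
I(W;U_v)\leq I(W;U_v\mid X)=\frac12\log_2\Big(1+\frac{v}{\sigma_\infty^2}\Big),
\]
as claimed.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
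\begin{IEEEproof}
Let $\delta>0$ be so small that the error term in~\eqref{eq:HR} is at most $1$ in absolute value when $s+PD<\delta$. Without quantization, the state falls below $g(\delta)>0$ after finitely many iterations. By continuity, it also does so with small enough positive distortions. Fix one such sequence, with cost $K$ and output state $\widehat s<g(\delta)$. It does not depend on $\Delta$.

In an optimal sequence, let $t$ be the last index, if any, with $v_t^*\geq\delta$. Then $s_{t+1}^*\geq g(\delta)>\widehat s$. Replace the first $t$ iterations by the fixed sequence. If $t=T$, this lowers the final EMSE. If $t<T$, increase $D_{t+1}^*$ by $(s_{t+1}^*-\widehat s)/P$ to restore $v_{t+1}^*$; because $v_{t+1}^*<\delta$, the rate of that iteration rises by at most $2$. In both cases, the new sequence is feasible. The discarded iterations cost at least $bt$, so optimality gives $bt\leq K+2$. Thus, $v_t^*<\delta$ for all $t>(K+2)/b$.
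\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{IEEEproof}
Take an optimal sequence and $t<T$, and write
\[
\theta D_t^*=m(1-\alpha),\qquad D_{t+1}^*=m(1+\alpha),
\]
where $m>0$ and $|\alpha|<1$. By Lemma~\ref{lem:conv}, $v_t^*$ and $v_{t+1}^*$ are $o(1)$, and hence so is $m$. Here and below, $o(1)$ is uniform in the sense of Definition~\ref{def:limit}.

Add $m\alpha/\theta$ to $D_t^*$. Then $v_t$ changes by $Pm\alpha/\theta$ and remains positive and $o(1)$. By the mean value theorem, $s_{t+1}=g(v_t)$ changes by $Pm\alpha(1+o(1))$. Subtract this change, divided by $P$, from $D_{t+1}^*$ to restore $v_{t+1}^*$. The two new distortions are
\[
\frac m\theta\qquad\text{and}\qquad m(1+o(1)),
\]
which are positive for large $t$. The new sequence is feasible, and its length and its other rates are unchanged. By~\eqref{eq:HR}, its cost minus the optimal cost is
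\[
\frac12\log_2\frac{\theta D_t^*D_{t+1}^*}{m^2}+o(1)=\frac12\log_2(1-\alpha^2)+o(1).
\]
This difference cannot be negative, so $\alpha\to0$. Therefore, $D_{t+1}^*/D_t^*=\theta\frac{1+\alpha}{1-\alpha}\to\theta$, which is~\eqref{eq:main1}. By~\eqref{eq:HR} again, $R_{t+1}^*-R_t^*=\frac12\log_2(D_t^*/D_{t+1}^*)+o(1)$, which gives~\eqref{eq:main2}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:emse}}\label{app:emse}
\begin{IEEEproof}
Let $q_t=v_t^*/(PD_t^*)\geq1$. Lemma~\ref{lem:conv} gives $g(v_t^*)/v_t^*\to\theta$. Hence, by~\eqref{eq:rec} and~\eqref{eq:main1},
\[
q_{t+1}=1+\frac{g(v_t^*)}{v_t^*}\,\frac{D_t^*}{D_{t+1}^*}\,q_t=1+(1+o(1))\,q_t .
\]
For each $\gamma\in(0,1)$, there is thus a $t_0$, common to all optimal sequences, such that $q_{t_0+n}\geq1+\gamma+\dots+\gamma^n$ whenever $t_0\leq t_0+n\leq T$. Because $\gamma$ is arbitrary, $1/q_t\to0$. Using $\epsilon_t^*=\kappa g(v_t^*)=\kappa v_{t+1}^*(1-1/q_{t+1})$, we obtain
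\begin{align*}
\frac{D_t^*}{\epsilon_t^*}&=\frac{1}{\kappa Pq_t}\cdot\frac{v_t^*}{g(v_t^*)}\to0,\\
\frac{\epsilon_{t+1}^*}{\epsilon_t^*}&=\frac{g(v_{t+1}^*)}{v_{t+1}^*}\cdot\frac{1}{1-1/q_{t+1}}\to\theta,
\end{align*}
which are the two claims.
\end{IEEEproof}

\end{document}
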